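# THE SMALLEST CONSTANT IN THE LAW OF THE ITERATED LOGARITHM FOR POLYNOMIAL MARTINGALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multilinear polynomial martingales $S(n)$ of degree at most $d$ in i.i.d. centered variables of finite variance. The coefficients are arbitrary, subject to Kolmogorov's growth condition on the variances. We prove that the upper limit $\eta$ of $|S(n)|$ under the classical iterated logarithm norming satisfies $\mathbf E\eta^2\ge 1/m^2$, where $m$ is the largest odd integer not exceeding $d$. For every degree and every law, equality is attained by a martingale built from a Chebyshev polynomial. For homogeneous cubic martingales the infimum of $\mathbf E\eta^2$ is $1/2$.

## 1. Introduction. Notations. Statement of problem.

Let $\xi_1,\xi_2,\ldots$ be independent random variables with a common law $\mu$, $\mathbf E\xi_i=0$, $\mathbf E\xi_i^2=1$. Write $\xi_I=\prod_{i\in I}\xi_i$. We denote the $L_p$ norm by $|\cdot|_p$ and the Euclidean norm by $|\cdot|$. A *polynomial martingale of degree at most $d$* is a sequence

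$$S(n)=\sum_{I\subset\{1,\ldots,n\},\ 1\le |I|\le d} b(I)\,\xi_I ,$$

where the real coefficients $b(I)$ do not depend on $n$. It is *homogeneous* of degree $d$ if only sets with $|I|=d$ occur. Put

$$\sigma^2(n)=\mathbf{Var}\,S(n),\qquad v(n)=\big(2\log\log(\sigma(n)+3)\big)^{1/2},$$

$$\eta=\eta(S)=\limsup_{n\to\infty}\frac{|S(n)|}{\sigma(n)v(n)}\in[0,\infty].$$

We impose Kolmogorov's condition, but only on the variances:

$$\sigma(n)\to\infty,\qquad \sigma^2(n)-\sigma^2(n-1)=o\big(\sigma^2(n)/v^2(n)\big).\tag{1}$$

Sometimes we also ask that each fixed variable has negligible influence:

$$\sum_{I:\ i\in I\subset\{1,\ldots,n\}}b^2(I)=o(\sigma^2(n))\quad\text{for every fixed } i.\tag{2}$$

Ostrovsky and Sirota [1] bound the growth of martingales under deterministic normings from above. They test their bounds on the homogeneous Rademacher martingale with $b(I)\equiv1$, which grows like $\sigma(n)v^d(n)$. We ask about the opposite extreme.

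**How small can $\eta$ be made by choosing the coefficients $b(I)$?**

The answer is $1$ in degrees 1 and 2, then $1/3$ in degrees 3 and 4, then $1/5$, and so on. This holds in mean square under (1), and almost surely under (1) and (2).

For $d=1$ the question belongs to Kolmogorov's Law of the Iterated Logarithm (LIL) [2]. Lower estimates in the LIL for Gaussian quadratic forms were studied by Mikosch [3], and we claim no priority for that case. The results in higher degree known to us concern structured coefficients, such as self-similar multiple integrals [4] and $U$-statistics with a fixed kernel [5]. Stout's martingale LIL [6] uses the conditional variance as norming and does not answer our question.

Two-sided estimates for a single chaos, with unspecified constants depending on $d$, are given in [7] and, under a moment regularity assumption, in [8]. Closest to our constant is an inequality of Eskenazis and Ivanisvili [9, (21)]. It implies that a Gaussian polynomial $P$ of degree $d$ and variance 1 satisfies $|P|_p\ge |g|_p/d$ for $p\ge2$, where $g$ is standard normal. They apply Bernstein's inequality along the Maurey–Pisier rotation.

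We borrow this use of Bernstein's inequality. However, we need probabilities at a prescribed level, arbitrary laws, and the constant $1/(d-1)$ for even $d$. We therefore replace the rotation by a predictable shift, whose cost is measured by entropy as in Föllmer [10].

## 2. Results.

From now on **$m$ is the largest odd integer not exceeding $d$.**

**Theorem 1.** *Let $S$ be a polynomial martingale of degree at most $d$ satisfying (1).*

*(a) We have $\mathbf E\eta^2\ge1/m^2$.*

*(b) If (2) also holds, then $\eta\ge1/m$ almost surely.*

*(c) For every $\mu$ and $d$ there is such a martingale, satisfying (1) and (2), for which $\eta=1/m$ almost surely and $|S(n)-S(n-1)-\xi_n|_2\to0$.*

A *form* is a multilinear polynomial $X(z)=\sum_I b(I)z_I$ in finitely many variables; a constant term is allowed. We write

$$D_iX(z)=\sum_{I:\ \max I=i}b(I)z_{I\setminus\{i\}},\qquad\text{so that}\qquad X(z)=X(0)+\sum_i z_iD_iX(z).$$

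The next theorem extends Kolmogorov's converse exponential inequality to polynomials.

**Theorem 2.** *For every $\gamma>0$ there are $x_0,\delta>0$, depending only on $d,\mu,\gamma$, with the following property. If $X$ is a form of degree at most $d$, $\mathbf{Var}\,X(\xi)=1$, $x\ge x_0$ and $x\max_i|D_iX(\xi)|_2\le\delta$, then*

$$\mathbf P(|X(\xi)|\ge x)\ge\exp\big(-(1+\gamma)m^2x^2/2\big).\tag{3}$$

*The same bound holds, for all $x\ge x_0$, for every polynomial of degree at most $d$ and variance 1 in independent standard Gaussian variables, multilinear or not. In neither statement can $m^2$ be replaced by a smaller number.*

**Theorem 3.** *Let $\kappa(d)$ be the infimum of $|\eta|_2$ over homogeneous polynomial martingales of degree $d$ satisfying (1). For every $\mu$,*

$$\kappa(1)=\kappa(2)=1,\qquad \kappa(3)=1/\sqrt2 .$$

*For the Rademacher law, $1/m\le\kappa(d)\le\sqrt{e/d}$ for all $d$.*

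We prove the lower bounds here and construct the examples in Section 3.

We use Bernstein's inequality in the following form. If $l$ is odd and $f$ is a real polynomial of degree at most $l+1$, then

$$|f'(0)|\le l\max_{0\le j\le l}|f(\cos(j\pi/l))|.\tag{4}$$

Indeed, the nodes are symmetric, so we may replace $f$ by its odd part, which has degree at most $l$. M. Riesz's interpolation formula [11, Ch. X, §3] gives $|T'(\theta)|\le l\max_k|T(\theta+(2k-1)\pi/(2l))|$ for trigonometric polynomials $T$ of degree at most $l$. Apply this to $T(\theta)=f(\cos\theta)$ at $\theta=\pi/2$.

The first lemma is standard.

**Lemma 1.** *Let $\mathcal U$ be a family of laws of mean 0 and variance 1 under which $z^2$ is uniformly integrable. Consider all forms $Y$ of degree at most $d$ in independent variables whose standardized laws lie in $\mathcal U$.*

*(i) The variables $|Y|^2$ with $\mathbf E|Y|^2\le1$ are uniformly integrable, even if the coefficients are allowed to lie in arbitrary Euclidean spaces.*

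*(ii) Every real $Y$ satisfies $\mathbf P(|Y|\ge|\mathbf EY|)\ge c(d,\mathcal U)>0$.*

**Proof.** We may assume that the variables $z_i$ are standardized. Let $\bar z_i$ be $z_i\mathbf 1\{|z_i|\le R\}$ minus its mean. Then $|\bar z_i|_2\le1$ and $|z_i-\bar z_i|_2\le\tau(R)$, where $\tau(R)\to0$ as $R\to\infty$. The differences $z_I-\bar z_I$ are orthogonal and have norm at most $d\tau(R)$. Hence $|Y(z)-Y(\bar z)|_2\le d\tau(R)$ when $\mathbf E|Y|^2\le1$.

For real forms, Burkholder's inequality gives

$$\Big|\sum_i\bar z_iD_iY(\bar z)\Big|_4^2\le CR^2\sum_i|D_iY(\bar z)|_4^2 .$$

By induction on $d$, $|Y(\bar z)|_4\le C(d,R)|Y(z)|_2$. Minkowski's inequality extends this to vector coefficients, and (i) follows.

For (ii), let $Y$ be nonconstant and let $Y_0$ be its standardization. By (i), $\mathbf E|Y_0|\ge c_1>0$, so $\mathbf EY_0^\pm\ge c_1/2$. By the Cauchy–Schwarz inequality, each sign of $Y_0$ has probability at least $c_1^2/4$. ∎

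The next lemma gives the cost of a predictable shift, even when $\mu$ is discrete.

**Lemma 2.** *Let $\varepsilon\in(0,1/2)$, $\rho\in(0,1)$ and $p>0$. There are $\delta_0,x_0>0$, depending only on these numbers and on $d,\mu$, with the following property. Let $X$ be a form of degree at most $d$, let $x\ge x_0$, and let $u_i=u_i(\xi_1,\ldots,\xi_{i-1})$ satisfy $|u_i|\le\delta_0$ and $|u|\le(1-\varepsilon)x$. Then for every $a\ge0$,*

$$\mathbf P(|X(\rho\xi+u)|>a)\ge p\quad\Longrightarrow\quad \mathbf P(|X(\xi)|>a)\ge e^{-x^2/2}.$$

**Proof.** By truncating, centering and rescaling the identity, choose a bounded function $h$ with

$$\int h\,d\mu=0,\qquad\int zh(z)\,\mu(dz)=1,\qquad\int h^2d\mu\le1+\varepsilon .$$

Take $\delta_0$ such that $\delta_0\sup|h|\le\min(\varepsilon,(1-\rho)/2)$.

Given $\xi$, let $\chi_i,\zeta_i$ all be independent. Here $\chi_i$ is Bernoulli with mean $\rho$, and $\zeta_i$ has density $1+u_ih/(1-\rho)$ with respect to $\mu$. Put

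$$\tilde\xi_i=\chi_i\xi_i+(1-\chi_i)\zeta_i .$$

Then $\mathbf E(\tilde\xi_i\mid\xi)=\rho\xi_i+u_i$, and by multilinearity $\mathbf E(X(\tilde\xi)\mid\xi)=X(\rho\xi+u)$.

The densities of the $\zeta_i$ lie in $[1/2,3/2]$. Their means are therefore bounded and their variances are at least $1/2$, so Lemma 1 applies to their laws. Use part (ii) first in $\zeta$, given $(\xi,\chi)$, and then in $\chi$, given $\xi$. We obtain

$$\mathbf P(|X(\tilde\xi)|>a)\ge cp,\qquad c=c(d,\mu,\rho)>0.\tag{5}$$

Now reveal the triples $(\xi_i,\chi_i,\zeta_i)$ one at a time. Since $u$ is predictable, $\xi_i$ is independent of the earlier triples. Hence the conditional law of $\tilde\xi_i$ given the earlier triples is $(1+u_ih)\mu$. Put $Z=\prod_i(1+u_ih(\tilde\xi_i))$. Successive conditioning shows that

$$\mathbf P(\xi\in A)=\mathbf E[Z^{-1};\,\tilde\xi\in A]\quad\text{for every Borel set } A.\tag{6}$$

For $|w|\le\varepsilon$ we have

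$$(1+w)\log(1+w)\le w+\frac{w^2}{2(1-\varepsilon)},\qquad (1+w)\log^2(1+w)\le w^2 .$$

So the predictable part of $\log Z$ is at most $(1-\varepsilon^2)x^2/2$, and its martingale part has variance at most $x^2$. By Chebyshev's inequality, the martingale part exceeds $x\sqrt{2/(cp)}$ with probability at most $cp/2$. Combining this with (5) and (6),

$$\mathbf P(|X(\xi)|>a)\ge\frac{cp}{2}\exp\Big(-(1-\varepsilon^2)\frac{x^2}2-x\sqrt{2/(cp)}\Big).$$

This is at least $e^{-x^2/2}$ for large $x$. ∎

We state the main estimate for two forms. The second one is needed only for Theorem 3 and is zero otherwise. Let $\xi'$ be an independent copy of $\xi$.

**Lemma 3.** *Let $l$ be odd, $\gamma\in(0,1)$ and $M\ge1$. There are $\delta,x_0>0$, depending only on these numbers and on $d,\mu$, with the following property. Let $X,X'$ be forms of degree at most $d$ and variance at most $M$, such that $t\mapsto X(z+tu)-X'(z'+tu)$ has degree at most $l+1$ for all $z,z',u$. Put*

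$$H_i=D_iX(\xi)-D_iX'(\xi'),\qquad s^2=\mathbf E|H|^2 .$$

*Suppose that $s^2\ge1/M$, $x\ge x_0$ and*

$$\sum_i\mathbf E[H_i^2;\,|H_i|>\delta/x]\le\delta.\tag{7}$$

*Then for all $a,a'\ge0$ with $a+a'\le(1-\gamma)sx/l$,*

$$\mathbf P(|X(\xi)|>a)+\mathbf P(|X'(\xi')|>a')\ge e^{-x^2/2}.$$

**Proof.** Put $\varepsilon=\gamma/4$, $\hat H_i=H_i\mathbf 1\{|H_i|\le\delta/x\}$ and $F_\rho=(\nabla X)(\rho\xi)-(\nabla X')(\rho\xi')$.

The conditional expectation of the $i$-th coordinate of $F_1$, given the variables with index less than $i$, is $H_i$. Hence

$$\mathbf E\langle F_1,\hat H\rangle=\mathbf E|\hat H|^2\ge s^2-\delta .$$

By orthogonality, $\mathbf E|F_\rho-F_1|^2\le4dM(1-\rho^d)^2$. We can therefore fix $\rho=\rho(d,M,\varepsilon)<1$ such that $F=F_\rho$ satisfies $\mathbf E\langle F,\hat H\rangle\ge(1-\varepsilon)s^2$ whenever $\delta\le\varepsilon/(2M)$. Since $\mathbf E|\hat H|\le s$, the variable

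$$V=\langle F,\hat H\rangle-(1-2\varepsilon)s|\hat H|$$

has $\mathbf EV\ge\varepsilon/M$.

Let $U=\max(|F|,|H|)$, so that $V\le U|\hat H|\le U^2$. By Lemma 1 there is $R=R(d,\mu,M,\varepsilon)\ge1$ with $\mathbf E[U^2;U>R]\le\varepsilon/(4M)$. It follows that

$$\mathbf P\big(V>\varepsilon/(2M),\ U\le R\big)\ge\varepsilon/(4MR^2).$$

On this event $r_0\le|\hat H|\le R$, where $r_0=\varepsilon/(2MR)$. Cover $[r_0,R]$ by finitely many intervals $((1-\varepsilon)r,r]$ with $r\ge r_0$. For one of these numbers $r$, the event

$$B=\{V>0,\ (1-\varepsilon)r<|\hat H|\le r\}$$

has probability at least $p_1=p_1(d,\mu,M,\varepsilon)>0$.

Define the predictable shift

$$u_i=\frac{(1-\varepsilon)x}{r}\,\hat H_i\,\mathbf 1\{\hat H_1^2+\dots+\hat H_i^2\le r^2\}.$$

We always have $|u|\le(1-\varepsilon)x$ and $|u_i|\le\delta/r_0$. On $B$ all the indicators equal 1, and

$$\langle F,u\rangle>(1-\varepsilon)^2(1-2\varepsilon)sx\ge(1-\gamma)sx\ge l(a+a').$$

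The left side is $f'(0)$ for $f(t)=X(\rho\xi+tu)-X'(\rho\xi'+tu)$. By (4), on $B$ we have $|f(t)|>a+a'$ at one of the $l+1$ nodes. So for some fixed node $t\in[-1,1]$, one of the events

$$\{|X(\rho\xi+tu)|>a\},\qquad\{|X'(\rho\xi'+tu)|>a'\}$$

has probability at least $p=p_1/(2l+2)$.

In the first case, fix a value of $\xi'$ for which the conditional probability is at least $p$, and apply Lemma 2 to the shift $tu$. This is allowed if $\delta\le r_0\delta_0$. The second case is symmetric. ∎

**Proof of the bounds in Theorem 2.** Use Lemma 3 with $X'=0$, $l=m$, $M=1$, $a=x$ and $a'=0$. In place of $\gamma$ take a small $\gamma_1$, and in place of $x$ take $mx/(1-\gamma_1)$. By Lemma 1 the variables $H_i^2/\mathbf EH_i^2$, for $H_i\not\equiv0$, are uniformly integrable. Hence (7) holds when $x\max_i|H_i|_2$ is small enough. This proves (3).

For the Gaussian statement, recall that the elementary symmetric functions $e_k$ and the power sums $p_k$ satisfy Newton's identity

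$$\sum_k e_kt^k=\exp\big(p_1t-p_2t^2/2+p_3t^3/3-\cdots\big).\tag{8}$$

Evaluate them at $\xi_1/\sqrt n,\ldots,\xi_n/\sqrt n$. Then $p_1$ converges in law to a standard normal $g$, while $p_2\to1$ and $p_k\to0$ for $k\ge3$ in probability. So the $k!\,e_k$ converge jointly in law to the Hermite polynomials $\mathrm{He}_k(g)$. They are orthogonal, and their second moments tend to $k!$.

Expand a Gaussian polynomial $P$ of variance 1 in products of Hermite polynomials. Make the above replacement, using disjoint groups of the $\xi_i$ for different Gaussian variables, and normalize. We obtain forms $X_n$ of degree at most $d$ with

$$\mathbf{Var}\,X_n(\xi)=1,\qquad\max_i|D_iX_n(\xi)|_2\to0,\qquad X_n(\xi)\to P\ \text{in law}.\tag{9}$$

Since the set $\{|y|\ge x\}$ is closed, (3) passes to $P$. ∎

**Proof of Theorem 1(a),(b) and of the lower bounds in Theorem 3.** We treat two cases together.

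* Case I: $S$ has degree at most $d$. Put $S'=0$ and $l=m$.
* Case II: $S$ is homogeneous of degree 3. Let $S'$ be the same polynomial sequence evaluated at $\xi'$, and put $l=1$.

Let $\eta'=\limsup|S'(n)|/(\sigma(n)v(n))$. Fix $Q>1$, and for large $k$ put

$$n_k=\min\{n:\sigma(n)\ge Q^k\},\qquad x_k=\sqrt{2\log k}.$$

By (1), $\sigma(n_k)\sim Q^k$ and $v(n_k)\sim x_k$. Let $\mathcal G_k$ be generated by $\xi_i,\xi_i'$ for $i\le n_k$.

Given $\mathcal G_{k-1}$, the variables $X_k=S(n_k)/\sigma(n_k)$ and $X_k'=S'(n_k)/\sigma(n_k)$ are forms in the variables with index in $(n_{k-1},n_k]$. They satisfy the degree hypothesis of Lemma 3. In Case I this is because $d\le m+1$, and in Case II because their cubic parts coincide.

Let $H$ be the corresponding vector and put $s_k^2=\mathbf E(|H|^2\mid\mathcal G_{k-1})$. By Lemma 1 the $s_k^2$ are uniformly integrable. By (1), $x_k\max_i|H_i|_2\to0$. Applying Lemma 1 to $H_i/|H_i|_2$, we get

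$$\sum_i\mathbf E[H_i^2;\,|H_i|>\delta/x_k]\to0\quad\text{for every }\delta>0.\tag{10}$$

Fix $\gamma\in(0,1)$ and $M\ge1$, and take $\delta$ from Lemma 3. Let $B_k\in\mathcal G_{k-1}$ be the event on which the following three conditions hold: both conditional variances are at most $M$; the conditional version of (7) holds with $x=x_k$; and $s_k^2\ge1/M$. Put $w_k=s_k^2\mathbf 1_{B_k}$, so that $0\le w_k\le4M$.

By Markov's inequality and (10), the probability that one of the first two conditions fails is at most $2/M+o(1)$. By uniform integrability we can therefore choose $M$ so that

$$\limsup_k\mathbf E(s_k^2-w_k)\le\gamma .$$

Let $\bar w$ be the upper limit of the Cesàro means of $(w_k)$. Take rational $a,a'>0$ and put $c=(l(a+a')/(1-\gamma))^2$. For large $k$, Lemma 3 gives, on $\{w_k>c\}$,

$$\mathbf P(|X_k|>ax_k\mid\mathcal G_{k-1})+\mathbf P(|X'_k|>a'x_k\mid\mathcal G_{k-1})\ge1/k .$$

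On $\{\bar w>c\}$ the set $\{k:w_k>c\}$ has positive upper density, since $w_k$ is bounded. So $\sum1/k$ diverges over this set. By Lévy's conditional Borel–Cantelli lemma [12, Ch. 2], almost surely on $\{\bar w>c\}$ either $\eta\ge a$ or $\eta'\ge a'$. As $a,a'$ are arbitrary,

$$l(\eta+\eta')\ge(1-\gamma)\sqrt{\bar w}\quad\text{a.s.}$$

Apply the reverse Fatou lemma to the bounded Cesàro means, and then let $\gamma\to0$. For every event $A$ we obtain

$$l^2\,\mathbf E[(\eta+\eta')^2;A]\ge\liminf_k\mathbf E[s_k^2;A].\tag{11}$$

In Case I, $s_k^2=\mathbf E(X_k^2\mid\mathcal G_{k-1})-S^2(n_{k-1})/\sigma^2(n_k)$. Let $A$ be an event determined by $\xi$. Then $\mathbf P(A\mid\mathcal G_{k-1})\to\mathbf 1_A$, and the $X_k^2$ are uniformly integrable. Hence $\mathbf E[s_k^2;A]\ge\mathbf E[X_k^2;A]-Q^{-2}-o(1)$. Letting $Q\to\infty$ in (11),

$$\mathbf E[\eta^2;A]\ge\frac1{m^2}\liminf_n\frac{\mathbf E[S^2(n);A]}{\sigma^2(n)}.\tag{12}$$

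Taking for $A$ the whole space proves (a), and with it $\kappa(d)\ge1/m$.

Suppose (2) holds and $A$ depends on finitely many $\xi_i$. Then $S(n)/\sigma(n)$ differs by $o(1)$ in $L_2$ from a variable independent of $A$, so the ratio in (12) tends to $\mathbf P(A)$. By uniform integrability the same is true for every event determined by $\xi$. Taking $A=\{\eta<1/m\}$ proves (b).

In Case II the variables $D_iS(n)$ are centered, so $\mathbf Es_k^2\to2(1-Q^{-2})$. Letting $Q\to\infty$ in (11) gives $2|\eta|_2\ge|\eta+\eta'|_2\ge\sqrt2$. Thus $\kappa(3)\ge1/\sqrt2$. ∎

## 3. Examples.

The examples below establish the remaining assertions of Theorems 1–3. Let $T_m$ be the Chebyshev polynomial. It is odd, $|T_m|\le1$ on $[-1,1]$, and $|T_m'(0)|=m$.

**A. Exactness of Theorem 2.** For $g$ standard normal, the polynomial $yT_m(g/(my))$ has standard deviation $\tau_y\to1$ as $y\to\infty$. Let $P$ be this polynomial divided by $\tau_y$, and put $x=1+y/\tau_y$. Then

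$$\mathbf P(|P|\ge x)\le\mathbf P(|g|>my)\le e^{-m^2y^2/2}=\exp\big(-(1+o(1))m^2x^2/2\big).$$

So $m^2$ is optimal for Gaussian polynomials. By (9) it is also optimal for forms under every law $\mu$.

**B. A general construction.** A nonlinear function of a normalized random walk is in general not a martingale, so Example A cannot simply be repeated at each time. Instead we multiply the increments of the walk by a polynomial in its *local energy*, which Strassen's theorem bounds by 1.

Let $q=(q_1,\ldots,q_N)$ be a vector of polynomials in the entries of a symmetric $N\times N$ matrix $G$. Their coefficients may be forms in $\xi_1,\ldots,\xi_{n_0}$. Give weight 2 to each entry of $G$ and weight 1 to each $\xi_i$. Let $\|q\|\in L_2$ be the sum of the absolute values of the coefficients, and put

$$\beta^2=\mathbf E|q(0)|^2,\qquad \Phi=\max\big\{\langle Gq(G),q(G)\rangle^{1/2}:\ G\succeq0,\ \operatorname{tr}G\le1\big\}.$$

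Note that $\Phi\le\|q\|$. Let $\alpha(n)\in\{1,\ldots,N\}$ be the residue of $n$ modulo $N$.

**Lemma 4.** *Suppose that $\beta>0$ and that all terms of $q$ have weight at most $d-1$. For every $\varepsilon>0$ there is a polynomial martingale $S$ of degree at most $d$, satisfying (1), such that*

$$|S(n)-S(n-1)-q_{\alpha(n)}(0)\xi_n|_2\to0,\qquad \beta\,\eta(S)\le\Phi+\varepsilon\|q\|\ \text{ a.s.}\tag{13}$$

*If all weights equal $d-1$, then $S$ is homogeneous of degree $d$.*

**Proof.** Fix $\theta>1$ and integers $1\le J<K$. All block indices $j,k$ below are at least $k_0$, where $k_0\ge2$ and $\theta^{k_0-1}\ge n_0$. Put

$$\lambda_k^2=\frac2N(\theta^k-\theta^{k-1})\log k,\qquad\Lambda_k^2=\frac2N\theta^k\log k .$$

Let $y_k(n)\in\mathbb R^N$ have $\alpha$-th coordinate $\lambda_k^{-1}\sum\xi_i$, where the sum is over $\theta^{k-1}<i\le\min(\theta^k,n)$ with $\alpha(i)=\alpha$. Define

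$$G_k(n)=\sum_j\Big(1-\frac{|j-k|}K\Big)_+y_j(n)y_j(n)^T,\qquad \tilde S(n)=\sum_k\lambda_k\big\langle y_k(n),q(G_k(n))\big\rangle .$$

Expand $\tilde S(n)$ as a formal polynomial in the $\xi_i$, and delete every monomial with a repeated index. Call the result $S(n)$. It vanishes for $n\le n_0$, and setting $\xi_n=0$ turns $S(n)$ into $S(n-1)$. Thus $S$ is a polynomial martingale of the required degree and homogeneity.

*Variances.* The part $q(0)$ contributes the increment $q_{\alpha(n)}(0)\xi_n$ for large $n$. A term of degree $r\ge1$ in $G$ produces monomials in $2r+1$ block variables. At most $n^{2r}$ of them have largest index $n\in(\theta^{k-1},\theta^k]$. Their indices lie in the blocks $k-2K,\ldots,k$, so their coefficients have $L_2$ norm $O((n\log k)^{-r})$. Their total variance is therefore $O((\log k)^{-2r})$.

This proves the first part of (13). It also gives $\sigma^2(n)\sim\beta^2n/N$ and condition (1).

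*Energy.* Let $W(t)\in\mathbb R^N$ have coordinates $\sum_{i\le t,\ \alpha(i)=\alpha}\xi_i$. By Strassen's theorem [13], the functions $s\mapsto W(st)/\sqrt{2(t/N)\log\log t}$ on $[0,1]$ almost surely approach, in the uniform norm, the set of absolutely continuous $\varphi$ with $\varphi(0)=0$ and $\int_0^1|\varphi'|^2\le1$. Take $t=\theta^{k+2K}$ and use the Cauchy–Schwarz inequality on each block. This gives

$$\limsup_k\ \sup_n\sum_{|j-k|\le2K}|y_j(n)|^2\le1\quad\text{a.s.}\tag{14}$$

*The deleted terms.* A coordinate of $y_j(n)$ is the power sum $p_1$ of a set of numbers $\xi_i/\lambda_j$, and different coordinates use disjoint sets. So the deletion replaces each factor $p_1^r$ by $r!\,e_r$.

Almost surely and uniformly in $n$, we have $p_1=O(1)$ by (14), and $p_2=O(1/\log j)$ by the strong law of large numbers. Also $|p_r|\le p_2^{r/2}$ for $r\ge2$. By (8), $r!\,e_r-p_1^r\to0$ as $j\to\infty$. The $j$-th summand of $\tilde S(n)$ therefore changes by $o(\lambda_j)$, uniformly in $n$.

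For $n\in(\theta^{k-1},\theta^k]$ only the summands with $j\le k$ are present, and $\lambda_j\le\theta^{(j-k)/2}\Lambda_k$. Hence $S(n)-\tilde S(n)=o(\Lambda_k)$.

*The upper limit.* Keep $n\in(\theta^{k-1},\theta^k]$ and let $C$ depend only on $\theta$ and $d$. By (14), the summands of $\tilde S(n)$ with $j\le k-J$ contribute at most $(C\|q\|\theta^{-J/2}+o(1))\Lambda_k$ in absolute value.

For $k-J<j\le k$, the entries of $G_j-G_k$ are at most $J/K+o(1)$ in absolute value. So replacing $G_j$ by $G_k$ in the remaining summands costs at most $(C\|q\|J/K+o(1))\Lambda_k$.

Finally, $\sum_{j\le k}\lambda_j^2\le\Lambda_k^2$ and $\sum_{k-J<j\le k}y_jy_j^T\preceq(1-J/K)^{-1}G_k$. Also $\operatorname{tr}G_k\le1+o(1)$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{k-J<j\le k}\lambda_j\langle y_j,q(G_k)\rangle\Big|\le(1-J/K)^{-1/2}(\Phi+o(1))\Lambda_k .$$

Since $\sigma(n)v(n)\ge(1-o(1))\beta\theta^{-1/2}\Lambda_k$, we conclude that

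$$\beta\eta\le\theta^{1/2}\Big[(1-J/K)^{-1/2}\Phi+C\|q\|\big(\theta^{-J/2}+J/K\big)\Big]\quad\text{a.s.}$$

Choose $\theta$ close to 1, then $J$ large, then $K$ large. ∎

**C. The extremal martingale: proof of Theorem 1(c).** Take $N=1$ and

$$q(G)=\frac{T_m(\sqrt G)}{T_m'(0)\sqrt G}.$$

This is a polynomial of degree $(m-1)/2$, with $q(0)=1$ and $\Phi=1/m$. Write $\Delta S(n)=S(n)-S(n-1)$. Lemma 4 provides martingales $S^{(j)}$ of degree at most $m$ such that $\eta(S^{(j)})\le1/m+1/j$ a.s. and $|\Delta S^{(j)}(n)-\xi_n|_2\to0$.

We splice them together. Put $\ell(n)=\sqrt{2n\log\log n}$. Choose integers $t_1<t_2<\cdots$ so large that

$$\sup_{n>t_j}|\Delta S^{(j)}(n)-\xi_n|_2\le\frac1j,\qquad |S^{(j)}(t_j)|_2\le2\sqrt{t_j},\qquad\log\log t_j\ge2^j,$$

$$\mathbf P\Big(\sup_{n\ge t_j}\frac{|S^{(j)}(n)|}{\ell(n)}>\frac1m+\frac2j\Big)\le2^{-j}.$$

Define $\Delta S(n)=\xi_n$ for $n\le t_1$, and $\Delta S(n)=\Delta S^{(j)}(n)$ for $t_j<n\le t_{j+1}$. Then $|\Delta S(n)-\xi_n|_2\to0$. This implies (1), (2) and $\sigma(n)v(n)\sim\ell(n)$.

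For $t_j<n\le t_{j+1}$ we have $S(n)=S^{(j)}(n)+R_j$, where $R_j=S(t_j)-S^{(j)}(t_j)$ and $|R_j|_2\le4\sqrt{t_j}$. Hence $\sum_j\mathbf ER_j^2/\ell^2(t_j)<\infty$, and $R_j/\ell(t_j)\to0$ a.s. The Borel–Cantelli lemma now gives $\eta\le1/m$ a.s., and Theorem 1(b) gives equality. ∎

**D. Homogeneous martingales of degree at most 3.** By the Hartman–Wintner LIL, the martingales $\sum_{i\le n}\xi_i$ and $\xi_1\sum_{2\le i\le n}\xi_i$ have $\eta=1$ and $\eta=|\xi_1|$ respectively. Hence $\kappa(1)=\kappa(2)=1$.

For $d=3$, identify $\mathbb R^N$ with the space of symmetric $L\times L$ matrices with zero diagonal. Use the inner product $\operatorname{tr}(AB)$ and an orthonormal basis $A_1,\ldots,A_N$. Put

$$\Gamma(G)=\sum_{i,j}G_{ij}A_iA_j .$$

Then $\Gamma(Y\otimes Y)=Y^2$, so $\Gamma$ preserves positivity and trace. Let $\Pi$ delete the diagonal of a matrix, let $z=(\xi_1,\ldots,\xi_L)^T/\sqrt L$, and take

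$$q(G)=\Pi\big(zz^T-\tfrac13\Gamma(G)\big).$$

All terms have weight 2, and $\beta^2=1-1/L$.

To estimate $\Phi$, fix $G\succeq0$ with $\operatorname{tr}G\le1$ and $\langle Gq,q\rangle>0$, where $q=q(G)$. Put $Y=Gq/\langle Gq,q\rangle^{1/2}$. Then $\langle Y,q\rangle=\langle Gq,q\rangle^{1/2}$, and $Y\otimes Y\preceq G$ by the Cauchy–Schwarz inequality. Thus $Y^2\preceq\Gamma(G)$ and $\operatorname{tr}Y^2\le1$.

Let $a\in[0,1]$ be the largest eigenvalue of $Y$, let $w$ be a corresponding unit eigenvector, and put $b=\sqrt{1-a^2}$. The other eigenvalues are at least $-b$, so $Y\succeq-b\,\mathrm{Id}+(a+b)ww^T$. Therefore

$$\operatorname{tr}(Y\Gamma(G))\ge-b+(a+b)a^2=a^3-b^3,\qquad \langle Y,q\rangle\le a|z|^2-\tfrac13(a^3-b^3).$$

The function $\cos\phi-(\cos^3\phi-\sin^3\phi)/3$ has derivative $\sin^2\phi\,(\cos\phi-\sin\phi)$. Its maximum on $[0,\pi/2]$ is thus $1/\sqrt2$, and

$$\Phi\le1/\sqrt2+\big||z|^2-1\big| .$$

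As $L\to\infty$, $|z|^2\to1$ a.s. Moreover $\Phi\le|q(0)|+1/3$, so the variables $\Phi^2$ are uniformly integrable by Lemma 1. Hence $\limsup_L|\Phi|_2/\beta\le1/\sqrt2$, and Lemma 4 gives $\kappa(3)\le1/\sqrt2$.

**E. Homogeneous Rademacher martingales of any degree.** Let $\xi_i=\pm1$ and $N=d$. Let $h_1,\ldots,h_d\in\mathbb R^d$ have Gram matrix $G$, with $\operatorname{tr}G\le1$. On the exterior algebra of $\mathbb R^d$, let $c(h)$ be exterior multiplication by $h$ minus its adjoint. Then $c(h)^*=-c(h)$ and $c(h)^2=-|h|^2$. Consequently the vector

$$\psi=(\xi_1+c(h_1))\cdots(\xi_d+c(h_d))\,1$$

satisfies $|\psi|^2=\prod_j(1+|h_j|^2)\le e$.

Expand the component of $\psi$ of exterior degree one. Each term is, up to sign, one vector $h_j$ times $r$ entries of $G$ times $d-2r-1$ distinct variables $\xi_i$, for some $r\ge0$. So this component equals $\sum_jq_j(G)h_j$, where all terms of $q$ have weight $d-1$ and $q_j(0)=\prod_{i\le d,\,i\ne j}\xi_i$.

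Its squared norm is $\langle Gq,q\rangle$. Hence $\Phi\le\sqrt e$, while $\beta^2=d$. Lemma 4 gives $\kappa(d)\le\sqrt{e/d}$, which completes the proof of Theorem 3. ∎

## 4. Concluding remarks.

**1.** The absolute value in the definition of $\eta$ is necessary. For Rademacher variables, $S(n)=-\sum_{i<j\le n}\xi_i\xi_j$ never exceeds $n/2$, while $\sigma(n)\sim n/\sqrt2$.

**2.** Condition (2) cannot be dropped from Theorem 1(b). The Rademacher martingale $(\xi_1+\xi_2)\sum_{3\le i\le n}\xi_i$ satisfies (1) and vanishes identically with probability $1/2$.

**3.** By Doob's inequality, the martingale of Example C satisfies Donsker's invariance principle with the standard Wiener limit, although its LIL constant is $1/m$. If the degree of $S^{(j)}$ is allowed to grow with $j$, the same splicing gives $\eta=0$. So the bound on the degree is essential.

**4.** We have not determined $\kappa(d)$ for $d\ge4$. For the Rademacher law, Theorem 3 leaves its order of magnitude between $1/d$ and $1/\sqrt d$.
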